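# Agnostic Learnability Beyond AC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an approximation scheme for learning constant-depth circuits with threshold gates from random examples whose labels are adversarial. The circuits may have quasipolynomial size and polylogarithmically many threshold gates with arbitrary weights. If the best such circuit has error opt, the scheme achieves error $(1+\kappa)\,\mathrm{opt}+\epsilon$. It runs in quasipolynomial time for $\kappa=1/\mathrm{polylog}\,n$ and $\epsilon=2^{-\mathrm{polylog}\,n}$, under any unknown distribution whose probabilities are at most quasipolynomially larger than uniform. The proof combines random restrictions and outlier removal with a noise sensitivity bound for polynomial threshold functions that holds inside every dense subset of the cube. If noisy parity is subexponentially hard, no approximation ratio better than $1+1/\mathrm{polylog}\,n$ is possible in quasipolynomial time.

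## 1 Introduction

### 1.1 Motivation

Jackson, Klivans and Servedio [15] showed that adding polylogarithmically many majority gates to $\mathsf{AC}^0$ preserves learnability in quasipolynomial time. With noisy labels the two classes behave differently. For $\mathsf{AC}^0$ one can come within $1/\mathrm{poly}(n)$ of the error opt of the best circuit in quasipolynomial time [16, 17]. Doing so for even one majority gate would yield a quasipolynomial algorithm for noisy parity [16].

This obstruction concerns additive error and leaves room for a multiplicative guarantee. Suppose that an adversary changes a $1/n$ fraction of the truth table of a majority of $\mathsf{AC}^0$ circuits. Can a learner still achieve error $O(1/n)$? More generally:

*What is the best ratio to* opt *that can be achieved in quasipolynomial time for constant-depth circuits with a few majority gates?*

To our knowledge this question has not been considered. We show that the answer is $1+1/\mathrm{polylog}\,n$, with optimality conditional on the hardness of noisy parity.

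### 1.2 Previous Results

The algorithm of [15] boosts low-degree parities, and its analysis uses Beigel's theorem [3] to merge the majority gates. It extends to distributions of bounded density [13]. Its weak hypotheses have advantage $n^{-\mathrm{polylog}\,n}$, and the analysis gives no guarantee once the noise rate exceeds that advantage. Jackson *et al.* also show that their analysis fails for a threshold gate with large weights. They suggest combining Fourier methods with geometric ones such as outlier removal [4].

Gopalan and Servedio [12] handled one arbitrary threshold gate at the root by reducing to the noise sensitivity of polynomial threshold functions (PTFs). Their reduction can now be combined with the proof of the asymptotic Gotsman–Linial conjecture [19] and with polynomial regression [16]. This gives error $\mathrm{opt}+\epsilon$ for size-$s$ circuits in time $n^{\mathrm{poly}(\log s,\,1/\epsilon)}$. In the example above, the resulting quasipolynomial-time guarantee is only error $1/\mathrm{polylog}\,n$.

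Better dependence on $\epsilon$ under noise is known for geometric classes. These include halfspaces [2, 6, 22] and constant-degree PTFs under the Gaussian distribution [9]. Constant-degree PTFs on the cube are treated in [8]. The guarantee closest in form to ours is due to Diakonikolas, Kane and Ma [10]; see also [7]. They achieve error $(1+\kappa)\mathrm{opt}+\epsilon$, in time quasipolynomial in $1/\epsilon$, for well-behaved functions of constantly many linear forms under logconcave distributions. These results do not cover circuits, which do not depend on few linear forms and which lead to PTFs of logarithmic degree or more.

### 1.3 Our Results

Informally, our main result is the following. Section 3.3 contains the full statement.

**Theorem 1** *Consider constant-depth circuits of quasipolynomial size with polylogarithmically many threshold gates of arbitrary weights. From random examples with arbitrary labels, one can find in quasipolynomial time a hypothesis of error*
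$$\Big(1+\frac1{\mathrm{polylog}\,n}\Big)\mathrm{opt}+2^{-\mathrm{polylog}\,n}.$$
*The inputs may come from any unknown distribution that gives each point probability at most $2^{-n+\mathrm{polylog}\,n}$.*

In the example above the error is $(1+o(1))/n$. We know of no earlier constant-factor guarantee in quasipolynomial time, even for a single majority gate over $\mathsf{AC}^0$ under the uniform distribution. The case $\mathrm{opt}=0$ includes the threshold of $\mathsf{AC}^0$ circuits left open in [15].

A reduction of Kalai *et al.* [16] supplies a matching lower bound, stated precisely in Section 4.

**Theorem 2** *If noisy parity requires time $2^{n^{\Omega(1)}}$, then the term $1/\mathrm{polylog}\,n$ in Theorem 1 cannot be replaced by $(\log n)^{-\omega(1)}$, even for a single majority gate under the uniform distribution.*

### 1.4 Our Approach

The learner works in stages. At each stage it has a region $A$ of inputs that are not yet classified. It classifies some of them and defers the rest, halving its bound on the measure of the region. Only polylogarithmically many stages are needed.

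The difficulty is that the target need not look simple on $A$. For instance, majority coincides with parity, up to sign, on the two middle layers of the cube. We therefore need a notion of noise that is adapted to $A$ and under which all low-degree PTFs are stable.

We obtain it from the orthogonal projection $\Pi$ onto a space $V$ of polynomials restricted to a dense subset of a small cube. The noise moves from $z$ to $z'$ with weight $\Pi(z,z')^2$. Two facts make a PTF $\mathrm{sign}(p)$ stable under this noise.

- For a suitable choice of degree, a dimension count shows that multiplying by small powers of $p$ barely moves $V$.
- The space $V$ has an integer basis of small determinant. This forces the curve of spaces $|p|^\alpha V$ to slow down as $\alpha$ grows.

Comparing consecutive even and odd values of $\alpha$ then shows that multiplying by $\mathrm{sign}(p)$ barely moves $V$.

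We apply this noise once per layer of the circuit to hold the threshold gates fixed. A random walk turns the resulting local correlations into correlations with explicit features, which can be estimated from random examples.

Several ingredients have earlier sources. Dimension counts for restricted polynomials go back to [1, 20]. Weighted polynomial spaces and Frobenius-norm estimates are central to [19]. That proof uses multiplication by parity on the whole cube, and our determinant argument takes its place on arbitrary subsets. We also use random blocks as in [11], outlier removal as in [4], deferral of uncertain points as in [4, 9], and the fitting procedure of [14, 21].

### 1.5 Organization

Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Three facts about restricted polynomials are proved in the appendix.

## 2 Preliminaries

Let $X=\{-1,1\}^n$ with $n\ge2$, and let $\mu$ be the uniform measure on $X$. Expectations over $x\in X$ are uniform unless stated otherwise, and $\langle F,G\rangle=E[FG]$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\log$ has base 2.

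For $I\subseteq[n]$, an *$I$-subcube* is obtained by fixing all coordinates outside $I$. The operator $E_I$ averages a function over each $I$-subcube. A set $I$ is *$\rho$-random* if it contains each coordinate independently with probability $\rho$.

A *degree-$q$ PTF* is the sign of a real polynomial of degree at most $q$, where $\mathrm{sign}(0)=1$. On a finite domain we may assume that the polynomial never vanishes. A *threshold gate* computes a degree-1 PTF of its inputs.

The class $\mathcal C(s,d,t)$, for $t\ge1$, consists of the functions computed by circuits of size $s$ and depth $d$ with unbounded fan-in AND and OR gates, NOT gates, and at most $t$ threshold gates. The size counts the variables, so $s\ge n$.

We use the following consequence of Håstad's switching lemma; see [17, Lemma 2].

**Fact 3** *There is an absolute integer constant $c\ge1$ such that the following holds. Take an AND/OR/NOT circuit of size $s$ and depth $d$, a $(cq)^{-d}$-random set $I$, and a uniformly random $I$-subcube. Except with probability $s^c2^{-q}$, the circuit agrees on that subcube with a polynomial of degree at most $q$.*

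For a finite set $S$, the space $\mathbb R^S$ has the standard inner product. We identify a function on $S$ with the diagonal matrix that multiplies by it. We write $\Pi_V$ for the orthogonal projection onto $V$, and $\|\cdot\|$ for the Frobenius norm. For an orthogonal projection $\Pi$ and a function $g$ on $S$, let
$$\mathrm{cut}(\Pi,g)=\sum_{(z,z'):\,g(z)\ne g(z')}\Pi(z,z')^2 .$$
Note that $\sum_{z'}\Pi(z,z')^2=\Pi(z,z)$. If $g$ is $\pm1$-valued, then $\|\Pi-g\Pi g\|^2=4\,\mathrm{cut}(\Pi,g)$.

### 2.1 The Learning Model

The learner receives independent examples from an unknown distribution $\mathcal D$ on $X\times\{-1,1\}$. We call $\mathcal D$ *$K$-smooth* if $\mathcal D(x,1)+\mathcal D(x,-1)\le K2^{-n}$ for every $x$. Nothing is assumed about the labels. Put
$$\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\neq y],\qquad \mathrm{opt}=\min_{f\in\mathcal C(s,d,t)}\mathrm{err}(f).$$
The learner is given $s,d,t,K$ and outputs a program for a hypothesis $h:X\to\{-1,1\}$. Our time bounds also cover the evaluation of $h$.

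## 3 The algorithm

Section 3.1 constructs the adapted noise on a small cube. Section 3.2 uses it to obtain a weak learning theorem for an arbitrary region of $X$. Section 3.3 turns that theorem into the approximation scheme.

### 3.1 Noise stability inside a dense set

The first lemma passes from a polynomial to its sign. It makes no assumption about the magnitudes of the polynomial's values.

**Lemma 4** *Let $V\subseteq W\subseteq\mathbb R^S$ be subspaces with $\dim V=r\ge1$ and $\dim W\le(1+\beta)r$. Suppose that $V$ is the column space of an integer matrix $U$ with $r$ columns and $\det(U^TU)\le e^{Hr}$. Let $m\ge2$ be an integer, and let $p:S\to\mathbb R\setminus\{0\}$ satisfy $p^iV\subseteq W$ for $i=0,\dots,m$. Then for every $u:S\to[e^{-b},1]$,*
$$\mathrm{cut}(\Pi_{uV},\mathrm{sign}(p))\le\Big(8\beta+\frac{H+2b}{m^2}\Big)r .$$

**Proof:** Let $g=\mathrm{sign}(p)$ and $G=\ln|p|$. For real $\alpha$ put $Y_\alpha=u|p|^\alpha U$. Then $\Pi_\alpha=Y_\alpha(Y_\alpha^TY_\alpha)^{-1}Y_\alpha^T$ is the projection onto $u|p|^\alpha V$. Let $\Phi(\alpha)=\ln\det(Y_\alpha^TY_\alpha)$. Since $Y'_\alpha=GY_\alpha$, differentiation gives
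$$\Pi_\alpha'=(1-\Pi_\alpha)G\Pi_\alpha+\Pi_\alpha G(1-\Pi_\alpha),\qquad \Phi'=2\,\mathrm{tr}(G\Pi_\alpha),\qquad \Phi''=2\|\Pi'_\alpha\|^2 .$$

For an $r$-element set $R\subseteq S$, let $U_R$ consist of the rows indexed by $R$, and let $G(R)=\sum_{z\in R}G(z)$. Let $G^*$ be the largest $G(R)$ with $\det U_R\ne0$, and put $\Psi(\alpha)=\Phi(\alpha)-2\alpha G^*$. By the Cauchy–Binet formula,
$$e^{\Psi(\alpha)}=\sum_R(\det U_R)^2\Big(\prod_{z\in R}u(z)^2\Big)e^{-2\alpha(G^*-G(R))}.$$
Thus $\Psi$ is nonincreasing and $\Psi(0)\le Hr$. Because $U$ is integral, a set attaining $G^*$ contributes at least $e^{-2br}$, so $\Psi\ge-2br$. Integration by parts gives
$$2\int_0^m\alpha\|\Pi'_\alpha\|^2\,d\alpha=m\Psi'(m)-\Psi(m)+\Psi(0)\le(H+2b)r .$$
By Cauchy–Schwarz, the left side is at least $2\sum_{i=0}^{m-1}i\,\|\Pi_{i+1}-\Pi_i\|^2$. Since $\sum_{i<m}i\ge m^2/4$, there are consecutive integers $i_0,i_1\in[0,m]$, with $i_0$ even and $i_1$ odd, such that
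$$\|\Pi_{i_0}-\Pi_{i_1}\|^2\le 2(H+2b)r/m^2 .$$

The matrices $\Pi_0$, $\Pi_{i_0}$ and $g\Pi_{i_1}g$ project onto $uV$, $up^{i_0}V$ and $up^{i_1}V$. These are $r$-dimensional subspaces of $uW$, so each of the three matrices is within $\sqrt{\beta r}$ of $\Pi_{uW}$. Therefore
$$\|\Pi_0-g\Pi_0g\|\le\|\Pi_0-\Pi_{i_0}\|+\|\Pi_{i_0}-\Pi_{i_1}\|+\|g\Pi_{i_1}g-\Pi_0\|\le4\sqrt{\beta r}+\frac{\sqrt{2(H+2b)r}}{m}.$$
Squaring and dividing by 4 proves the lemma. ■

Let $Q=\{0,1\}^\ell$. For $S\subseteq Q$, let $P_j(S)\subseteq\mathbb R^S$ be the space of restrictions of polynomials of degree at most $j$. Put $N_j=\sum_{i\le j}\binom\ell i$. The next lemma is proved in Appendix A.

**Lemma 5** *Let $S\subseteq Q$ be nonempty and let $r=\dim P_j(S)$.*

*(a) We have $r\ge|S|N_j/2^\ell$.*

*(b) If $r\ge2^{\ell-\lambda}$ with $\lambda>0$, then $P_j(S)$ is the column space of an integer matrix $U$ with $r$ columns and $\det(U^TU)\le e^{r\sqrt{\lambda\ell}}$.*

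*(c) Let $q\ge1$. Suppose that we repeatedly delete from $S$ a point at which the projection onto the current space $P_j(S)$ has diagonal entry greater than $2^{-q}$. Then at most $2\ell2^qN_j$ points are deleted.*

For the rest of this subsection, $q\ge64$ is a power of two and $\ell=q^{20}$.

**Definition 6** *A projection $\Pi=\Pi_V$ of $\mathbb R^Q$ of rank $r\ge1$ is* stable *if*

- *$\Pi(z,z)\le2^{-q}$ for every $z$, and*
- *$\mathrm{cut}(\Pi_{uV},g)\le9r/q$ for every degree-$q$ PTF $g$ and every $u:Q\to[2^{-q},1]$.*

*It is* supported on $S$ *if every function in $V$ vanishes outside $S$.*

**Lemma 7** *Every $S\subseteq Q$ with $|S|\ge2^{\ell-q}$ supports a stable projection. One with rational entries can be computed deterministically from $S$ in time $2^{O(\ell)}$.*

**Proof:** Let $m=3q^6$ and $j_i=\ell/2-q^{11}-imq$ for $0\le i\le17q^3$. All these degrees lie between $\ell/2-2q^{11}$ and $\ell/2-q^{11}$. Hoeffding's inequality and the entropy bound $\binom{\ell}{\ell/2-k}\ge2^{\ell-4k^2/\ell}/(\ell+1)$ give
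$$2^{\ell-16q^2}/(\ell+1)\le N_{j_i}\le2^\ell e^{-2q^2}.$$

Put $S_{-1}=S$. Obtain $S_i$ from $S_{i-1}$ by running the deletion process of Lemma 5(c) to completion at degree $j_i$. The total number of deletions is at most
$$(17q^3+1)\cdot2\ell2^q\cdot2^\ell e^{-2q^2}\le2^{\ell-q-1}.$$
By Lemma 5(a), each $r_i=\dim P_{j_i}(S_i)$ therefore lies between $2^{\ell-17q^2}$ and $2^\ell$. Hence some $i\ge1$ satisfies $r_{i-1}\le2^{1/q}r_i\le(1+1/q)r_i$.

Take $V=P_{j_i}(S_i)$ and $W=P_{j_{i-1}}(S_i)$. Then $\dim W\le r_{i-1}$, and $p^kV\subseteq W$ whenever $\deg p\le q$ and $0\le k\le m$. By Lemma 5(b), we can apply Lemma 4 with $\beta=1/q$, $H=\sqrt{17}\,q^{11}$ and $b=q$. Since $(H+2b)/m^2\le1/q$, the resulting cut bound is $9r_i/q$. The diagonal bound holds by the choice of $S_i$.

Extend $\Pi_V$ by zeros to $\mathbb R^Q$. All steps are exact linear algebra on matrices of size at most $2^\ell$. We make them deterministic by always taking the first available choice. ■

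Stability gives an error polynomially small in $q$. By varying the weight $u$, we can make the error on one side exponentially small.

**Lemma 8** *Let $\Pi=\Pi_V$ be stable of rank $r$, and let $1\le L\le q$ be an integer. Suppose that membership in $C\subseteq Q$ is determined by $t$ degree-$q$ PTFs. Then there is a projection $\Pi^C$ onto a subspace of $V$ such that*
$$\sum_{z\notin C}\Pi^C(z,z)\le2^{-L}r,\qquad\sum_{z\in C}\big(\Pi(z,z)-\Pi^C(z,z)\big)\le\frac{36Lt}{q}\,r .$$

**Proof:** Choose an orthonormal basis $v_1,\dots,v_r$ of $V$ that diagonalizes the quadratic form $\sum_{z\in C}v(z)^2$. The $v_i$ are then orthogonal on $C$ and also on its complement. Let $\alpha_i=\sum_{z\in C}v_i(z)^2$ and $\beta_i=1-\alpha_i$.

For $2^{-L}\le\omega\le1$, let $u$ equal $\sqrt\omega$ on $C$ and $1$ elsewhere. The vectors $uv_i$ form an orthogonal basis of $uV$. Any pair of points separated by $C$ is separated by one of the $t$ PTFs, so
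$$\sum_i\frac{2\omega\alpha_i\beta_i}{(\omega\alpha_i+\beta_i)^2}=\mathrm{cut}(\Pi_{uV},1_C)\le\frac{9tr}q .$$
Taking $\omega=1$ shows that the indices with $\beta_i\ge\alpha_i$ have $\sum\alpha_i\le9tr/q$. For each $\omega\in\{2^{-1},\dots,2^{-L}\}$, an index with $\omega\alpha_i\le\beta_i<2\omega\alpha_i$ contributes at least $1/3$. There are thus at most $27tr/q$ such indices.

All remaining indices have $\beta_i<2^{-L}\alpha_i$. Let $\Pi^C$ project onto the span of their vectors. Both bounds follow, since $9+27L\le36L$. ■

We now associate a kernel with any weight function $w:Q\to[0,1]$. Start with residual $w$. While the support of the residual has at least $2^{\ell-q}$ points, take the stable projection $\Pi_\nu$ that Lemma 7 gives for this support. Subtract the largest multiple $c_\nu\Pi_\nu(z,z)$ of its diagonal that keeps the residual nonnegative. Each step shrinks the support, so there are at most $2^\ell$ steps. Let $r_\nu$ be the rank of $\Pi_\nu$, and define
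$$\Gamma^w(z,z')=\sum_\nu c_\nu\Pi_\nu(z,z')^2,\qquad\tilde w(z)=\sum_{z'}\Gamma^w(z,z')=\sum_\nu c_\nu\Pi_\nu(z,z).$$
The entries of $\Gamma^w$ lie in $[0,1]$, and
$$\tilde w\le w,\qquad\sum_z\big(w(z)-\tilde w(z)\big)\le2^{\ell-q},\qquad\Gamma^w(z,z)\le2^{-q}.\tag{1}$$
Since $\sum_\nu c_\nu r_\nu\le\sum_zw(z)$, every degree-$q$ PTF $g$ satisfies
$$\sum_{g(z)\ne g(z')}\Gamma^w(z,z')\le\frac9q\sum_zw(z).\tag{2}$$

The $c_\nu$ solve a triangular linear system, with one equation for a point removed from the support at each step. So for rational $w$, the kernel can be computed exactly in time polynomial in $2^\ell$ and the bit length of $w$.

### 3.2 Weak learning on an arbitrary region

The next theorem approximates the two label classes of a circuit from below, inside any region $A$. The approximators depend on the circuit and are never computed. Correlation with them can be detected using features that depend only on $A$.

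**Theorem 9** *Given $s,d,t$ and $0<\gamma,\xi<1/2$, there is a number $B$ with*
$$\log(1/\xi)\le B\le\big(t\log(s/\xi)/\gamma\big)^{2^{O(d)}}$$
*for which the following holds. For every $A\subseteq X$ there is a distribution over* features *$\phi:X\to[-1,1]$. Given a membership test for $A$, a feature can be drawn and evaluated in time $2^{O(B)}$. For every $f\in\mathcal C(s,d,t)$ there are functions $\theta_1,\theta_{-1}$ on $X$ such that:*

1. *$0\le\theta_y\le1_{A\cap\{f=y\}}$ for $y=\pm1$, and $E[\theta_1+\theta_{-1}]\ge(1-\gamma)\mu(A)-\xi$.*
2. *If $F:X\to[-1,1]$ satisfies $|\langle F,\theta_y\rangle|>\xi$ for some $y$, then $\Pr_\phi\big[|\langle F,\phi\rangle|\ge2^{-B}\big]\ge2^{-B}$.*

The proof occupies the rest of this subsection. After increasing $s,d,t$ by one, we may assume that the output gate is a threshold gate.

**Windows.** A *window* is a pair $(I,w)$ with $I\subseteq[n]$ and $w:X\to[0,1]$. To *refine* it with parameters $q$ and $\ell=q^{20}$, make three independent choices:

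- Put each element of $I$ into one of the blocks $B_1,\dots,B_\ell$, independently and uniformly.
- Choose a uniform $v\in X$.
- Choose a uniform ordered pair $z\ne z'$ in $Q=\{0,1\}^\ell$.

For $x\in X$ and $\zeta\in Q$, let $\psi_x(\zeta)$ be $x$ with block $B_i$ overwritten by $v$ for each $i$ such that $\zeta_i\ne z_i$. Thus $\psi_x(z)=x$. Put $x^*=\psi_x(z')$, and let $j$ be the first index with $z_j\ne z'_j$. The refined window is
$$I'=B_j,\qquad w'(x)=\Gamma^{w\circ\psi_x}(z,z').$$
The set $I'$ contains each element of $I$ independently with probability $1/\ell$. The point $x^*$ does not depend on the coordinates of $x$ in $I'$.

For uniform $x$, call $\psi=\psi_x$ the *random cube* of the refinement. It is specified by the blocks, a uniform assignment outside $I$, and two independent uniform assignments to each block. In particular, it is independent of $(z,z')$. Each $\psi(\zeta)$ is uniform, and the image of $\psi$ lies in one $I$-subcube. Composition with $\psi$ does not increase the degree of a polynomial.

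There are $2^\ell(2^\ell-1)$ choices of $(z,z')$. By independence, every function $G$ on $X\times X$ satisfies
$$(2^\ell-1)\,E[w'(x)G(x,x^*)]=E_\psi\Big[2^{-\ell}\sum_{\zeta\ne\zeta'}\Gamma^{w\circ\psi}(\zeta,\zeta')\,G(\psi(\zeta),\psi(\zeta'))\Big].\tag{3}$$
Here and below, expectations include the random choices of the refinements.

Let $L=\lceil\log(8/\xi)\rceil$, and let $q_1$ be the least power of two that is at least $64Lt/\gamma+(c+1)\log s$. Put $\ell_i=q_i^{20}$ and $q_{i+1}=4\ell_i$. Start with a $(cq_1)^{-d}$-random set $I_0$ and with $w_0=1_A$. For $i=1,\dots,d+1$, obtain $(I_i,w_i)$ by refining $(I_{i-1},w_{i-1})$ with parameter $q_i$.

Let $M_i=\prod_{k=1}^{i}(2^{\ell_k}-1)$, with $M_0=1$. The growth of the parameters gives
$$M_{i-1}2^{-q_i}\le2^{-q_i/2},\qquad\sum_{i\ge1}2^{-q_i/2}\le2\cdot2^{-L}.\tag{4}$$
By (1), (3) and induction, every fixed $G:X\to[0,\infty)$ satisfies
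$$M_iE[w_iG]\le E[1_AG].\tag{5}$$

**Lemma 10** *For every $f\in\mathcal C(s,d,t)$ there are functions $\theta_1,\theta_{-1}$ that satisfy part 1 of Theorem 9 and have the following property. If $F:X\to[-1,1]$ and $|\langle F,\theta_y\rangle|>\xi$ for some $y$, then*
$$E\big[(E_{I_{d+1}}[w_{d+1}F])^2\big]\ge2^{-6\ell_{d+1}}.$$

**Proof:** We first use $d$ refinements to fix the values of the threshold gates. We then apply Lemma 8 in the last refinement.

*Fixing the gates.* Let $\sigma(x)\in\{-1,1\}^t$ list the values of the threshold gates on input $x$. For $b\in\{-1,1\}^t$, let $f_{k,b}(x)$ be the value of threshold gate $k$ when every other threshold gate is replaced by its entry in $b$. If $b$ agrees with $\sigma(x)$ on all threshold gates of smaller depth than gate $k$, then $f_{k,b}(x)=\sigma_k(x)$. By induction on depth,
$$\sigma(x)=b\quad\Longleftrightarrow\quad f_{k,b}(x)=b_k\text{ for all }k.\tag{6}$$

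Call $x$ *good* if every $f_{k,b}$ is a degree-$q_1$ PTF on the $I_0$-subcube through $x$. Once $b$ is fixed, each input to a threshold gate is computed by an AND/OR/NOT circuit. By Fact 3 and a union bound, $x$ is good except with probability $2^ts^{c+1}2^{-q_1}\le2^{-L}$.

We define guesses $b^i:X\to\{-1,1\}^t$ that are constant on $I_i$-subcubes. Let $b^0$ be any constant. To obtain $b^i(x)$ from $b=b^{i-1}(x)$, replace the entry of each threshold gate $k$ of depth $i$ by $f_{k,b}(x^*)$, where $x^*$ comes from refinement $i$. Neither $b$ nor $x^*$ depends on the coordinates in $I_i$, as required.

Let $Z_i$ be the set of good $x$ for which $b^i(x)$ agrees with $\sigma(x)$ up to depth $i$. Put $a_i=M_iE[w_i1_{Z_i}]$, so that $a_0\ge\mu(A)-2^{-L}$. With $b=b^{i-1}(x)$ we have
$$1_{Z_i}(x)\ge1_{Z_{i-1}}(x)-\sum_{k\text{ of depth }i}1\big[x\text{ is good and }f_{k,b}(x)\ne f_{k,b}(x^*)\big].$$
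Condition on the choices before refinement $i$, and apply (3) to each term on the right. Use (1) for the first term. On the random cube both $b$ and goodness are constant, so (2) applies to the other terms. If $t_i$ threshold gates have depth $i$, then (4) and (5) give
$$a_i\ge a_{i-1}-2\cdot2^{-q_i/2}-\frac{9t_i}{q_1}\mu(A).\tag{7}$$

*The approximators.* Write $q=q_{d+1}$ and $\ell=\ell_{d+1}$, and let $\psi$ be the random cube of the last refinement. The guess $b^d$ is constant on its image. Let $o$ be the entry of this guess for the output gate.

By (6), the set $C=\psi^{-1}(Z_d)$ is empty or is an intersection of $t$ degree-$q$ PTF conditions. Moreover, $f\circ\psi=o$ on $C$. Let $(c_\nu,\Pi_\nu)$ be the terms that define $\Gamma^{w_d\circ\psi}$. Using Lemma 8, put
$$\vartheta(\zeta)=\sum_\nu c_\nu\Pi_\nu^C(\zeta,\zeta),\qquad\text{so that}\qquad0\le\vartheta\le w_d\circ\psi .$$
Define $\theta'_y:X\to\mathbb R$ by requiring, for all $F$, that
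$$\langle F,\theta'_y\rangle=M_d\,E\Big[1[o=y]\,2^{-\ell}\sum_\zeta\vartheta(\zeta)F(\psi(\zeta))\Big].$$
Then $\theta'_y\ge0$, and (5) gives $\theta'_1+\theta'_{-1}\le1_A$. It also gives
$$M_d\,E\Big[2^{-\ell}\sum_\nu c_\nu r_\nu\Big]\le\mu(A)\le1.\tag{8}$$

Set $\theta_y=\theta'_y1_{\{f=y\}}$. Only points $\zeta\notin C$ contribute to $\theta'_y-\theta_y$. So the first bound of Lemma 8, together with (8), gives
$$E[\theta'_y-\theta_y]\le2^{-L}.\tag{9}$$
Now count only the points $\zeta\in C$. The second bound of Lemma 8, together with (1), (4), (7) and (8), gives
$$E[\theta_1+\theta_{-1}]\ge a_d-2^{-q/2}-\frac{36Lt}{q}\mu(A)\ge\Big(1-\frac{45Lt}{q_1}\Big)\mu(A)-5\cdot2^{-L}.$$
This proves part 1 of Theorem 9.

*Correlation.* Write $\bar F=F\circ\psi$. The range of $\Pi_\nu^C$ lies in that of $\Pi_\nu$, so
$$\Big|\sum_\zeta\Pi^C_\nu(\zeta,\zeta)\bar F(\zeta)\Big|=\big|\mathrm{tr}(\Pi_\nu^C\,\Pi_\nu\bar F\Pi_\nu)\big|\le\sqrt{r_\nu}\,\|\Pi_\nu\bar F\Pi_\nu\|.$$
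Also $\|\Pi_\nu\bar F\Pi_\nu\|^2=\sum_{\zeta,\zeta'}\Pi_\nu(\zeta,\zeta')^2\bar F(\zeta)\bar F(\zeta')$. By Cauchy–Schwarz and (8),
$$\langle F,\theta_y'\rangle^2\le M_d\,E\Big[2^{-\ell}\sum_{\zeta,\zeta'}\Gamma^{w_d\circ\psi}(\zeta,\zeta')\bar F(\zeta)\bar F(\zeta')\Big]\le2^{-q/2}+M_{d+1}E[w_{d+1}(x)F(x)F(x^*)].$$
The last step uses (1) and (4) on the diagonal and (3) off the diagonal.

Suppose that $|\langle F,\theta_y\rangle|>\xi$. By (9), the left side is at least $4\cdot2^{-2L}\ge2\cdot2^{-q/2}$. Since $M_{d+1}\le2^{2\ell}$, we obtain
$$E[w_{d+1}(x)F(x)F(x^*)]\ge2^{-3\ell}.$$
The factor $F(x^*)$ has magnitude at most 1 and is constant on $I_{d+1}$-subcubes. One more application of Cauchy–Schwarz proves the lemma. ■

Lemma 10 finds a bias on subcubes, but random examples will rarely land twice in the same subcube. We therefore chain windows together until almost every coordinate has been resampled.

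The set $I_{d+1}$ is $\rho$-random for $\rho=(cq_1)^{-d}/(\ell_1\cdots\ell_{d+1})$. Let $m=\lceil(\ln n)/\rho\rceil$. Draw independent copies $(I^1,w^1),\dots,(I^m,w^m)$ of the window $(I_{d+1},w_{d+1})$, and independent uniform points $v^1,\dots,v^m\in X$. Let $S$ be a uniform subset of $J=[n]\setminus\bigcup_iI^i$.

For $x\in X$, put $x^0=x$, and let $x^i$ be $x^{i-1}$ with the coordinates in $I^i$ overwritten by $v^i$. Our feature is
$$\phi(x)=\chi_S(x)P(x),\qquad\text{where}\qquad P(x)=\prod_{i=1}^mw^i(x^{i-1})\,w^i(x^i).$$

**Lemma 11** *If $F:X\to[-1,1]$ satisfies $E[(E_{I_{d+1}}[w_{d+1}F])^2]\ge\beta\ge0$, then $E_\phi\langle F,\phi\rangle^2\ge\beta^{2m}/e$.*

**Proof:** Let $\mathcal G$ be the expectation of the operator $w_{d+1}E_{I_{d+1}}w_{d+1}$. It is positive semidefinite, and $\langle F,\mathcal GF\rangle\ge\beta$. Since $\langle F,F\rangle\le1$, Jensen's inequality in an eigenbasis of $\mathcal G$ gives
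$$\beta^m\le\langle F,\mathcal G^mF\rangle=E[F(x)P(x)F(x^m)].$$
Fix the windows and the points $v^i$. Then $x\mapsto F(x^m)$ depends only on the coordinates in $J$ and has magnitude at most 1. By Parseval's identity and Cauchy–Schwarz,
$$\big|E_x[F(x)P(x)F(x^m)]\big|\le\Big(\sum_{S\subseteq J}\langle FP,\chi_S\rangle^2\Big)^{1/2}=\big(2^{|J|}E_S\langle F,\phi\rangle^2\big)^{1/2}.$$
Averaging and applying Cauchy–Schwarz again yields $\beta^{2m}\le E[2^{|J|}]\cdot E_\phi\langle F,\phi\rangle^2$. Finally, $E[2^{|J|}]=(1+(1-\rho)^m)^n\le e$. ■

**Proof of Theorem 9:** Take $B=12\ell_{d+1}m+3$. Then $\log(1/\xi)\le B\le q_1^{2^{O(d)}}$. Part 1 is contained in Lemma 10.

Under the hypothesis of part 2, Lemmas 10 and 11 give $E_\phi\langle F,\phi\rangle^2\ge2\cdot2^{-B}$. Since $|\langle F,\phi\rangle|\le1$, we have $|\langle F,\phi\rangle|\ge2^{-B}$ with probability at least $2^{-B}$.

A feature is specified by its random choices. One value of $w_i$ is computed from $2^{\ell_i}$ values of $w_{i-1}$ and one kernel computation. Hence $\phi(x)$ can be computed exactly in time $2^{O(B)}$. ■

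### 3.3 Agnostic learning under smooth distributions

Let $\mathcal D$ be $K$-smooth. For $y=\pm1$, put $D_y(x)=2^n\mathcal D(x,y)/K\in[0,1]$. Define
$$\mathrm{loss}(h)=E[D_{-h(x)}(x)]=\mathrm{err}(h)/K .$$
Given $0<\kappa,\epsilon<1$, set
$$T=\lceil\log(K/\epsilon)\rceil+1,\qquad\gamma=\frac\kappa{80T},\qquad\xi=\gamma2^{-T}.$$
Let $B$ be as in Theorem 9, and put $\tau=2^{-B}\le\xi$.

The algorithm builds one hypothesis for each guess $\eta\in\{1,\frac12,\dots,2^{1-T}\}$ of the optimal loss. It starts with $A_0=X$. Stage $i$ uses the region $A=A_i$ and the numbers $a=2^{-i}$ and $\lambda=8\eta/a$.

The stage maintains models $\pi_1,\pi_{-1}:X\to[0,1]$ of $D_1,D_{-1}$, both initially zero. The current models divide $A$ into three sets. The first is
$$R_0=\{x\in A:\min(\pi_1(x),\pi_{-1}(x))>\lambda\}.$$
Every other point of $A$ belongs to $R_1$ if $\pi_1(x)\ge\pi_{-1}(x)$, and to $R_{-1}$ otherwise. The stage runs as follows, with a confidence parameter $\delta'$ to be chosen later.

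1. Draw $\lceil\tau^{-1}\ln(1/\delta')\rceil$ features for $A$, and add the constant function 1 to them. For each of these functions $\phi$, each $R\in\{R_0,R_1,R_{-1}\}$ and each $y$, estimate $\langle1_R(D_y-\pi_y),\phi\rangle$ to within $\tau/4$.
2. If some estimate has magnitude at least $3\tau/4$, choose one such estimate. Add $\pm\frac\tau21_R\phi$ to $\pi_y$, using the sign of the estimate, and truncate the result to $[0,1]$. Return to step 1.
3. Otherwise set $h=1$ on $R_1$ and $h=-1$ on $R_{-1}$, and put $A_{i+1}=R_0$.

The last stage is the first one with $\lambda\ge1$, in which $R_0$ is empty. There are at most $T$ stages, and each has $a\ge\eta$. In particular, $\xi\le\gamma\eta\le\gamma a$.

In step 1, the term involving $\pi_y$ is estimated from uniform points that the learner generates itself. The term involving $D_y$ equals
$$K^{-1}E_{(x,y')\sim\mathcal D}\big[1[y'=y]\,1_R(x)\phi(x)\big]$$
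and is estimated from examples. For each estimate, $O(\tau^{-2}\log(1/\delta'))$ fresh samples give failure probability at most $\delta'$.

Assume for now that all estimates are accurate. Assume also that step 1 draws a feature of correlation at least $\tau$ in magnitude whenever part 2 of Theorem 9 applies to a function $1_R(D_y-\pi_y)$. Each instance of this fails with probability at most $\delta'$.

An update has true correlation at least $\tau/2$ in magnitude, so it lowers $E[(D_y-\pi_y)^2]$ by at least $\tau^2/4$. A stage therefore makes at most $8/\tau^2$ updates, and we abort if it tries to make more.

Let $f$ be an optimal circuit, and let $\theta_1,\theta_{-1}$ be its approximators on $A$. At the end of the stage, all $R$ and $y$ satisfy
$$|\langle1_R(D_y-\pi_y),\theta\rangle|\le\xi\qquad\text{for }\theta\in\{1,\theta_1,\theta_{-1}\}.\tag{10}$$

**Lemma 12** *Suppose that $\mathrm{loss}(f)\le\eta$, that $\mu(A)\le a$, and that (10) holds. Then $\mu(R_0)\le a/2$. Moreover, the loss of $h$ on $R_1\cup R_{-1}$ exceeds the loss of $f$ on that set by at most $38\gamma\eta$.*

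**Proof:** Put $\theta_0=1_A-\theta_1-\theta_{-1}$. Then $\theta_0\ge0$ and $E[\theta_0]\le\gamma a+\xi\le2\gamma a$. Both models exceed $\lambda$ on $R_0$, so (10) gives
$$\eta\ge\mathrm{loss}(f)\ge\sum_{y=\pm1}E[1_{R_0}\theta_yD_{-y}]\ge\lambda\big(\mu(R_0)-2\gamma a\big)-2\xi .$$
Hence $\mu(R_0)\le2\gamma a+2\eta/\lambda\le a/2$.

Now fix $y=\pm1$. Inside $R_y$, the functions $h$ and $f$ differ exactly on $N=R_y\cap\{f=-y\}$. There $h$ has loss $E[1_ND_{-y}]$ and $f$ has loss $E[1_ND_y]$. We have
$$1_{R_y}\theta_{-y}\le1_N\le1_{R_y}(1-\theta_y)=1_{R_y}(\theta_{-y}+\theta_0).$$
On $R_y$ we also have $\pi_{-y}\le\pi_y$ and $\pi_{-y}\le\lambda$. Using (10) in the first and last steps,
$$\begin{aligned}E[1_ND_{-y}]&\le E[1_{R_y}(\theta_{-y}+\theta_0)\pi_{-y}]+2\xi\\&\le E[1_{R_y}\theta_{-y}\pi_y]+2\gamma a\lambda+2\xi\\&\le E[1_ND_y]+16\gamma\eta+3\xi .\end{aligned}$$
The excess is therefore at most $19\gamma\eta$ for each $y$. ■

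Consider the smallest guess with $\eta\ge\mathrm{loss}(f)$. It satisfies $K\eta\le2\,\mathrm{opt}+\epsilon$. By induction, Lemma 12 applies at every stage. Each point is classified in exactly one stage, so
$$\mathrm{err}(h)\le\mathrm{opt}+38\gamma TK\eta\le(1+\kappa)\,\mathrm{opt}+\epsilon/2 .$$
The algorithm estimates the errors of its $T$ hypotheses to within $\epsilon/4$ and returns the best one. This adds at most $\epsilon/2$ to the error.

It remains to bound the time. To decide whether $x\in A_{i+1}$, we replay at $x$ the updates of stage $i$. In exact rational arithmetic this takes $2^{O(B)}$ steps and $2^{O(B)}$ membership tests for $A_i$. The recursion has depth at most $T$, so every region, feature and hypothesis can be evaluated in time $2^{O(BT)}$.

Taking $\delta'=(\delta2^{-BT})^{C}$ for a large constant $C$ makes the total failure probability at most $\delta$. We have proved the following.

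**Theorem 13** *There is an algorithm that takes $s,d,t,K$, parameters $0<\kappa,\epsilon,\delta<1/2$, and random examples from any $K$-smooth distribution. With probability at least $1-\delta$ it outputs a hypothesis $h$ with*
$$\mathrm{err}(h)\le(1+\kappa)\min_{f\in\mathcal C(s,d,t)}\mathrm{err}(f)+\epsilon .$$
*Its running time is*
$$\exp\Big(\big(t\log(sK/\epsilon)/\kappa\big)^{2^{O(d)}}\Big)\cdot\mathrm{polylog}(1/\delta).$$

Theorem 1 is the case in which $d$ is constant and $t$, $1/\kappa$ and $\log(sK/\epsilon)$ are polylogarithmic.

### 3.4 Discussion

A degree-$k$ PTF is a threshold gate over at most $(n+1)^k$ conjunctions. Any function of $t$ bits has a DNF with at most $2^t$ terms. Theorem 13 therefore gives a scheme for PTFs whose exponent is polynomial in the degree.

**Corollary 14** *Arbitrary Boolean functions of $t$ degree-$k$ PTFs can be learned to error $(1+\kappa)\mathrm{opt}+\epsilon$, under any $K$-smooth distribution, in time $\exp(\mathrm{poly}(t,k,1/\kappa,\log(nK/\epsilon)))$.*

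For noiseless circuits with majority gates, the algorithm of [15] remains better in two respects. Its exponent has degree polynomial in $d$, while ours has degree $2^{O(d)}$. Its hypothesis is also simpler, being a majority of parities. We do not know whether that algorithm itself learns threshold of $\mathsf{AC}^0$ to inverse-polynomial error in quasipolynomial time.

## 4 Cryptographic Lower Bounds

The exponent in Theorem 13 is polynomial in $t$ and in $1/\kappa$. Under a subexponential factoring assumption, an exponent $t^{\Omega(1)}$ is necessary even without noise [15, Theorem 18]. We now show that the dependence on $\kappa$ is also necessary. The argument is the reduction of [16] followed by padding.

**Definition 15** *A* noisy parity *on $m$ variables labels a uniform $x$ by $\chi_S(x)$, flipped independently with probability $1/4$. Here $S$ is a fixed set of odd size. For $\alpha>0$, the* $\alpha$-noisy parity assumption *says that no algorithm running in time $2^{m^\alpha}$ can, for all large $m$, distinguish every noisy parity from uniformly random labels with success probability $2/3$.*

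Requiring odd size loses nothing, since the labels can be multiplied by $x_1$. The algorithm of [5] for this problem takes time $2^{O(m/\log m)}$.

**Theorem 16** *Suppose that the $\alpha$-noisy parity assumption holds, and fix $k\ge1$. No algorithm running in time $2^{O(\log^kn)}$ learns majorities of literals under the uniform distribution, with success probability $9/10$, to error*
$$\big(1+(\log n)^{-2k/\alpha}\big)\,\mathrm{opt}+1/n .$$

**Proof:** Pad an $m$-variable instance with uniform bits to $n=2^{\lceil m^{\alpha/(2k)}\rceil}$ variables. For large $m$, both $(\log n)^{-2k/\alpha}$ and $1/n$ are at most $1/(24\sqrt m)$.

If $|S|=2j+1$, the correlation of $\chi_S$ with the majority of the variables in $S$ has magnitude $\binom{2j}{j}4^{-j}\ge1/(2\sqrt m)$. The negation of this majority is also a majority of literals. A noisy parity therefore has $\mathrm{opt}\le\frac12-\frac1{8\sqrt m}$, and the learner achieves error at most $\frac12-\frac1{16\sqrt m}$.

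On random labels, every hypothesis has error exactly $\frac12$. Testing the hypothesis on $O(m)$ fresh examples distinguishes the two cases. The total time is $2^{O(m^{\alpha/2})}$, which contradicts the assumption. ■

Since $k$ is arbitrary, Theorem 2 follows.

## A Polynomials on subsets of the cube

This appendix proves Lemma 5.

### A.1 Dimension

The bound in part (a) is known; see [18]. Over the reals it has a short proof. In the parity basis one sees that the projection onto $P_j(Q)$ has constant diagonal $N_j/2^\ell$. Its principal submatrix on $S$ has rank $r$ and eigenvalues in $[0,1]$. Hence $r$ is at least the trace of this submatrix, which is $|S|N_j/2^\ell$. ■

### A.2 Determinants

Order the sets $T\subseteq[\ell]$ of size at most $j$ by size, breaking ties by $\sum_{i\in T}2^i$. Keep $T$ if the monomial $\prod_{i\in T}z_i$, restricted to $S$, is not a linear combination of earlier monomials. Let $\mathcal F$ be the family of kept sets. Their monomials form a basis of $P_j(S)$, and we let $U$ be the corresponding 0/1 matrix.

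The family $\mathcal F$ is closed under taking subsets. Indeed, suppose that the monomial of $T$ is a combination of earlier ones and that $i\notin T$. Multiplying by $z_i$ and using $z_i^2=z_i$ expresses the monomial of $T\cup\{i\}$ in terms of earlier ones.

Consequently, replacing each column by $\prod_{i\in T}(z_i-\frac12)$ is a unitriangular change of basis. It does not change $\det(U^TU)$. Each new column has squared length at most $2^{\ell-2|T|}$, so Hadamard's inequality gives
$$\det(U^TU)\le2^{rh},\qquad\text{where}\qquad h=\frac1r\sum_{T\in\mathcal F}(\ell-2|T|).$$
For $\omega>0$, Jensen's inequality gives
$$e^{\omega h}\le\frac1r\sum_{T\subseteq[\ell]}e^{\omega(\ell-2|T|)}\le2^\lambda(\cosh\omega)^\ell\le e^{\lambda+\ell\omega^2/2}.$$
Taking $\omega=\sqrt{2\lambda/\ell}$ yields $h\le\sqrt{2\lambda\ell}$. Since $\sqrt2\ln2<1$, part (b) follows. ■

### A.3 Outlier removal

We use a volume argument in the style of [4]. For the current set $S$, let $\Lambda\subseteq\mathbb Z^S$ be the lattice of restrictions of polynomials with integer coefficients and degree at most $j$. Let $\Delta$ be the Gram determinant of a basis of $\Lambda$, with $\Delta=1$ for the zero lattice. Then $\Delta$ is always a positive integer. Initially $\Delta\le2^{\ell N_j}$, because $\Lambda$ contains a full-rank set of 0/1 vectors.

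Suppose that we delete a point $z$ whose diagonal entry is $\omega>2^{-q}$. There are two cases.

- If $\omega<1$, deleting coordinate $z$ is injective on $P_j(S)$. It maps a basis of $\Lambda$ to a basis of the new lattice. By the matrix determinant lemma, $\Delta$ is multiplied by $1-\omega$.
- If $\omega=1$, then $P_j(S)$ contains the unit vector $e_z$. Let $k$ be the least positive integer with $ke_z\in\Lambda$. This vector extends to a basis of $\Lambda$. The deletion therefore lowers the rank by one and divides $\Delta$ by $k^2$.

The second case occurs at most $N_j$ times. Since $\Delta$ never increases and stays at least 1, the first case occurs at most $\ell2^qN_j$ times. This proves part (c). ■
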